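# Sharp bounds on the orders of convergence of the conformable Newton method at the zeros of a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conformable fractional Newton method of order $\alpha\in(0,1)$ converges at least quadratically at every simple zero different from its terminal. We study how far this order can rise at all the zeros of one polynomial. If a polynomial of degree $d\ge2$ has $d$ such zeros, their orders add up to at most $3d-1$. This bound is attained for every $\alpha$, and exceeds the bound for classical Newton's method by one. For every $\alpha$, each list of $d$ integer orders, all at least two, with a smaller sum is attained by a complex polynomial. For all but finitely many $\alpha$ in each degree, every such list with sum $3d-1$ is attained too, and the extremal polynomials, up to scaling, are counted by the Catalan number $\frac1d\binom{2d-2}{d-1}$. For every $\alpha$, we also find the least degree of a real polynomial with prescribed orders at real zeros to the right of the terminal.

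**Keywords:** Nonlinear equations, Conformable fractional derivatives, Newton's method, Order of convergence, Extremal polynomials, Catalan numbers

## 1. Introduction

Several variants of Newton's method for $f(x)=0$ replace $f'$ by a fractional derivative. Caputo and Riemann-Liouville derivatives were used in [1, 2]. Candelario, Cordero, Torregrosa and Vassileva [3] chose the conformable derivative with terminal $a$ (see [4, 5]), which on differentiable functions is $(T^a_\alpha f)(x)=(x-a)^{1-\alpha}f'(x)$. Their scheme, called TFN, is

$$x_{k+1}=a+\left((x_k-a)^\alpha-\alpha\frac{f(x_k)}{(T^a_\alpha f)(x_k)}\right)^{1/\alpha},\quad k=0,1,2,\ldots \tag{1}$$

We use principal values for complex powers. For $\alpha=1$ the scheme is Newton's method. For $a=0$ it was also studied by Horiguchi [6], who compared its speed with that of Newton's method.

The order of TFN is shown in [3] to be at least two, and in some of the tests there it needs fewer iterations than Newton's method. With two evaluations per step and no memory, a higher order cannot hold for all functions. This is a case of the Kung-Traub conjecture [7], for which a general proof is given in [8]. For a particular function, however, the order may be higher at some zeros. We ask which orders can occur simultaneously at the zeros of a polynomial of given degree.

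For Newton's method, the order at a simple zero is two plus the multiplicity of that point as a zero of $f''$ (see [9]). The orders at $d$ simple zeros of a polynomial of degree $d\geq 2$ therefore add up to at most $3d-2$. The case of equality follows from the work of Cordwell, Gilbertson, Nuechterlein, Pilgrim and Pinella.

**Theorem 1** (Theorem 1 and Section 11, [10])**.** Let $d\ge2$, and let $p_1,\dots,p_d\ge2$ be integers with sum $3d-2$. There is a complex polynomial of degree $d$ with simple zeros at which Newton's method has orders $p_1,\dots,p_d$.

Related classifications are known for polynomials whose critical points are fixed [11] and for postcritically fixed Newton maps [12]. All these results concern rational maps, and (1) is in general not rational when $1/\alpha$ is not an integer. To our knowledge, the question has not been studied for TFN.

We count the extremal polynomials by Bézout's theorem, in the spirit of Tischler [11]. Degenerate solutions are excluded by reduction modulo a valuation, a technique used for postcritically finite polynomials by Gleason and by Epstein (see [13]). It works here because at the formal value $\alpha=d$ the equations are solved exactly by roots of unity. For real zeros we adapt the antipodal argument behind the Hobby-Rice theorem [14]. We also use the following result of Fatou.

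**Theorem 2** (Theorem 8.6, [15])**.** The basin of an attracting fixed point of a rational map of degree at least two contains a critical point.

Section 2 gives the upper bound. Section 3 constructs and counts polynomials with prescribed orders. Section 4 contains explicit examples, and Section 5 treats the dependence on initial estimates when $1/\alpha$ is an integer. Section 6 states what remains open.

## 2. Deduction of the upper bound

Let $0<\alpha<1$ unless stated otherwise. We work in the variable $z=x-a$, so that the terminal is $0$. A zero of a polynomial $f$ is called *regular* if it is simple and nonzero. Put

$$q(z)=1-\alpha\frac{f(z)}{zf'(z)}.$$

One step of (1) sends $z$ to $(z^\alpha q(z))^{1/\alpha}$. Near a regular zero $\xi$, the factor $q$ is close to $1$, while $|\arg z^\alpha|\le\pi\alpha<\pi$. So the step is given there by the holomorphic function

$$\Phi(z)=z\,q(z)^{1/\alpha}, \tag{2}$$

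even if $\xi$ is negative. The *order* of TFN at $\xi$ is the integer $p(\xi)$ for which $\Phi(z)-\xi=C(z-\xi)^{p(\xi)}+\cdots$ with $C\ne0$.

Let us introduce the operator

$$Lf=zf''+(1-\alpha)f',\qquad Lz^k=k(k-\alpha)z^{k-1}. \tag{3}$$

Differentiation of (2) gives

$$\Phi'=q^{1/\alpha-1}\left(q+\frac{zq'}{\alpha}\right)=q^{1/\alpha-1}\,\frac{f\cdot Lf}{z\,(f')^2}.$$

Hence, at each regular zero,

$$p(\xi)=2+\operatorname{ord}_\xi Lf, \tag{4}$$

where $\operatorname{ord}_\xi$ denotes the multiplicity of $\xi$ as a zero. The error equation is $e_{k+1}=K_\alpha(\xi)e_k^2+O(e_k^3)$, with

$$K_\alpha(\xi)=\frac{f''(\xi)}{2f'(\xi)}+\frac{1-\alpha}{2\xi}. \tag{5}$$

This agrees with the error equation of [3] when the factor $\alpha^j$ in its constants $C_j$ is read as $\alpha^{j-1}$. The value $K_1(\xi)$ is the error constant of Newton's method.

**Theorem 3.** Let $0<\alpha<1$, and let $f$ be a polynomial of degree $d\ge2$ with $d$ regular zeros $\xi_1,\dots,\xi_d$. Then

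$$p(\xi_1)+\dots+p(\xi_d)\le 3d-1. \tag{6}$$

At a zero $\xi$ of largest modulus the order is exactly two, and

$$|K_\alpha(\xi)|>|K_1(\xi)|,\qquad |K_\alpha(\xi)|\ge\frac{d-\alpha}{2|\xi|}.$$

*Proof.* By (3), $Lf$ has degree exactly $d-1$. Summing (4) over the zeros gives (6).

If $|t|\le1$ and $t\ne1$, then $\operatorname{Re}\,(1-t)^{-1}\ge1/2$. So, at a zero of largest modulus,

$$\operatorname{Re}\big(2\xi K_1(\xi)\big)=2\sum_{\xi_j\ne\xi}\operatorname{Re}\frac1{1-\xi_j/\xi}\ge d-1.$$

By (5), $2\xi K_\alpha(\xi)=2\xi K_1(\xi)+1-\alpha$, and the remaining claims follow. □

Thus no choice of the parameters makes TFN cubic at all $d$ zeros. The last inequality is an equality for $f(z)=z^d-1$. We now turn to the sharpness of (6).

## 3. Convergence analysis

### 3.1. Complex zeros

A polynomial of degree $d$ is called *extremal* if it has $d$ regular zeros and equality holds in (6). Replacing $f(z)$ by $cf(\lambda z)$, with $c,\lambda\in\mathbb C\setminus\{0\}$, preserves the orders. Two polynomials related in this way are called *equivalent*.

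**Theorem 4.** For each $d\ge2$ there is a finite set $B_d$ of algebraic numbers such that the following holds for every $\alpha\in(0,1)\setminus B_d$.

(i) Let $p_1,\dots,p_d\ge2$ be integers with sum $3d-1$, and let $n_p$ be the number of them equal to $p$. The extremal polynomials with these orders form exactly

$$\frac{(d-1)!}{n_2!\,n_3!\,n_4!\cdots}$$

equivalence classes.

(ii) The total number of classes of extremal polynomials of degree $d$ is $\frac1d\binom{2d-2}{d-1}$.

Moreover, a rational number $\alpha$ lies outside $B_d$ whenever the numerator of $d-\alpha$, in lowest terms, has a prime factor greater than $d$.

*Proof.* Fix a vector $m=(m_1,\dots,m_d)$ of nonnegative integers with sum $d-1$. For $\xi\in\mathbb C^d$ write

$$f_\xi(z)=\prod_{j=1}^d(z-\xi_j)=\sum_{k=0}^d(-1)^k\sigma_k(\xi)z^{d-k},$$

$$P_\xi(z)=\prod_{j=1}^d(z-\xi_j)^{m_j}=\sum_{k=0}^{d-1}(-1)^kh_k(\xi)z^{d-1-k}.$$

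Here $\sigma_k$ is the $k$th elementary symmetric polynomial, and $h_k$ is a form of degree $k$ with integer coefficients. By (3) and (4), $f_\xi$ is extremal with $p(\xi_j)=m_j+2$ if and only if the $\xi_j$ are distinct and nonzero and

$$Lf_\xi=d(d-\alpha)P_\xi. \tag{7}$$

The leading coefficients in (7) agree. The other coefficients give the homogeneous system

$$E_k(\xi):=(d-k)(d-k-\alpha)\sigma_k(\xi)-d(d-\alpha)h_k(\xi)=0,\qquad 1\le k\le d-1. \tag{8}$$

We consider (8) in the projective space $\mathbb P^{d-1}(\mathbb C)$, for any $\alpha\in\mathbb C$. A solution is called *degenerate* if a coordinate vanishes, two coordinates coincide, or the matrix $(\partial E_k/\partial\xi_j)$ has rank less than $d-1$. Let $B_d$ be the set of those $\alpha\in\mathbb C$ for which (8) has a degenerate solution for some $m$.

We claim that $\alpha\notin B_d$ if $\mathbb C$ has a valuation $v$ with

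$$v(d-\alpha)>0,\qquad v(1)=v(2)=\dots=v(d)=0. \tag{9}$$

To see this, take a solution $\xi$ and scale it so that $\min_jv(\xi_j)=0$. Let a bar denote reduction to the residue field. Since $\bar\alpha=\bar d$, the form $E_k$ reduces to $-k(d-k)\sigma_k$, and its coefficient is nonzero by (9). Hence $\sigma_k(\bar\xi)=0$ for $1\le k\le d-1$, that is,

$$\prod_{j=1}^d(z-\bar\xi_j)=z^d-c$$

for some $c$ in the residue field. At least one $\bar\xi_j$ is nonzero, so $c\ne0$. As $\bar d\ne0$, the polynomial $z^d-c$ is separable. Therefore the $\bar\xi_j$ are distinct and nonzero, and so are the $\xi_j$.

The Jacobian determinant of $(\sigma_1,\dots,\sigma_d)$ at $\bar\xi$ is $\pm\prod_{i<j}(\bar\xi_i-\bar\xi_j)\ne0$. Its first $d-1$ rows are thus independent, so some minor of order $d-1$ of $(\partial E_k/\partial\xi_j)$ has nonzero reduction. The solution is not degenerate, and the claim is proven.

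Every valuation of a subfield of $\mathbb C$ extends to $\mathbb C$ (Chapter XII, [16]). If $\alpha$ is transcendental, the $(\alpha-d)$-adic valuation of $\mathbb Q(\alpha)$ satisfies (9). If $\alpha$ is rational and a prime $\ell>d$ divides the numerator of $d-\alpha$, the $\ell$-adic valuation satisfies (9). So $B_d$ contains only algebraic numbers, and the last assertion of the theorem holds.

For each of the finitely many vectors $m$, the pairs $(\xi,\alpha)$ with $\xi$ a degenerate solution form a Zariski closed subset of $\mathbb P^{d-1}\times\mathbb C$. Its projection to $\mathbb C$ is Zariski closed (Chapter I, [17]). Since $B_d\ne\mathbb C$, it follows that $B_d$ is finite.

Now let $\alpha\in(0,1)\setminus B_d$. The hypersurfaces (8) have degrees $1,2,\dots,d-1$ and meet transversally at every common point. By Bézout's theorem they have exactly $(d-1)!$ common points, and each of these gives an extremal polynomial.

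The symmetric group $S_d$ acts on the pairs $(m,[\xi])$ by relabelling, and its orbits correspond to the classes of extremal polynomials. This action is free. Indeed, suppose that $\xi_{\pi(j)}=\lambda\xi_j$ and $m_{\pi(j)}=m_j$ for all $j$. The products $\prod\xi_j$ and $\prod\xi_j^{m_j}$ are nonzero and unchanged by the relabelling, so $\lambda^d=\lambda^{d-1}=1$. Thus $\lambda=1$, and $\pi$ is the identity because the $\xi_j$ are distinct.

The orders in (i) correspond to $d!/\prod_pn_p!$ vectors $m$, and there are $\binom{2d-2}{d-1}$ vectors $m$ in all. Multiplying these numbers by $(d-1)!/d!$ gives (i) and (ii). □

By Dirichlet's theorem on primes in arithmetic progressions, each rational $\alpha\in(0,1)$ satisfies the prime factor condition for infinitely many $d$.

To treat further values of $\alpha$ and smaller sums of orders, we need a standard consequence of Theorem 2. We include its proof.

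**Lemma 1.** Let $g$ be a polynomial with at least two distinct zeros. If every zero of $g''$ is a zero of $gg'$, then all zeros of $g$ are simple.

*Proof.* The degree of the Newton map $N_g(u)=u-g(u)/g'(u)$ is the number of distinct zeros of $g$, so it is at least two. The point $\infty$ is a repelling fixed point, and $N_g'=gg''/(g')^2$. By hypothesis, each critical point of $N_g$ is either a zero of $g$, which is fixed, or a pole, which is sent to $\infty$.

A zero of multiplicity $k\ge2$ would be an attracting fixed point with multiplier $1-1/k\ne0$. It would not be critical, and no critical orbit would converge to it. This contradicts Theorem 2. □

We say that a list $(p_1,\dots,p_d)$ is *attained* if some complex polynomial of degree $d$ has $d$ regular zeros at which TFN has exactly these orders.

**Theorem 5.** Let $0<\alpha<1$ and $d\ge2$, and let $p_1,\dots,p_d\ge2$ be integers with sum $S$.

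(i) If $S\ge3d$, the list is not attained.

(ii) If $S=3d-1$, the list is attained whenever $\alpha\notin B_d$ or $1/\alpha$ is an integer.

(iii) If $S\le3d-2$, the list is attained.

*Proof.* Part (i) is contained in Theorem 3. Put $m_j=p_j-2$.

(ii) By Theorem 4, only the case $\alpha=1/n$, $n\ge2$, remains. System (8) has $d-1$ homogeneous equations in $d$ unknowns, so it has a solution $\xi\ne0$. The polynomial $g(u)=f_\xi(u^n)$ has at least $n$ distinct zeros, and

$$g'(u)=nu^{n-1}f_\xi'(u^n),\qquad g''(u)=n^2u^{n-2}(Lf_\xi)(u^n). \tag{10}$$

By (7), every nonzero root of $g''$ is a root of $g$, and $g'(0)=0$. Lemma 1 shows that $g$ has only simple zeros. So the $\xi_j$ are distinct and nonzero, and $f_\xi$ attains the list.

(iii) We construct an example for Newton's method and then perturb it. Let $r=2+\sum m_j$, so that $2\le r\le d$. At most $r-2$ of the $m_j$ are positive, and we relabel so that $m_j=0$ for $j>r-2$. Set $\eta_r=0$ and

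$$F_\eta(y)=\prod_{j=1}^r(y-\eta_j),\qquad R_\eta(y)=\prod_{j=1}^{r-2}(y-\eta_j)^{m_j}.$$

The identity

$$F_\eta''=r(r-1)R_\eta \tag{11}$$

amounts to $r-2$ homogeneous equations in $\eta_1,\dots,\eta_{r-1}$, so it has a nonzero solution. By Lemma 1, the numbers $\eta_1,\dots,\eta_r$ are distinct in every nonzero solution. In particular, the solution set in $\mathbb P^{r-2}$ misses the hyperplane $\eta_{r-1}=0$, and is therefore finite. We normalize $\eta_{r-1}=1$ and fix a solution $\eta^*\in\mathbb C^{r-2}$, which is isolated.

For $\delta\ge0$, let $Q_\delta(y)=1-(\delta y)^{d-r}$ if $d>r$, and $Q_\delta=1$ if $d=r$. Define

$$G=F_\eta Q_\delta,\qquad H=(1+\delta^2y)G''+\delta^2(1-\alpha)G'.$$

The remainder of $H$ on division by the monic polynomial $R_\eta$ has $r-2$ coefficients, which are polynomials in $\eta_1,\dots,\eta_{r-2}$ and $\delta$. For $\delta=0$, their vanishing is (11). An isolated zero of a holomorphic map $\mathbb C^{r-2}\to\mathbb C^{r-2}$ persists under small holomorphic perturbations (Chapter 5, [18]). So, for small $\delta>0$, there is $\eta=\eta(\delta)$ such that $R_\eta$ divides $H$, and $\eta(\delta)\to\eta^*$ as $\delta\to0$. When $r=2$ there is nothing to solve.

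For small $\delta>0$, the polynomial $G$ has degree $d$ and simple zeros. The quotient $H/R_\eta$ tends coefficientwise to the constant $r(r-1)$. Hence $\operatorname{ord}_{\eta_j}H=m_j$ for $1\le j\le r$. The other zeros of $G$ are those of $Q_\delta$, and have modulus $1/\delta$. At these zeros,

$$\frac{yG''(y)}{G'(y)}=\frac{2yF_\eta'(y)}{F_\eta(y)}+d-r-1\longrightarrow d+r-1,\qquad \delta^2y\longrightarrow0.$$

So $yH(y)/G'(y)\to d+r-1\neq 0$, and $H$ does not vanish there.

Finally, put $z=1+\delta^2y$ and $f(z)=G(y)$. The zeros of $f$ are simple and close to $1$, and $(Lf)(z)=\delta^{-4}H(y)$. By (4), $f$ attains the list. □

### 3.2. Real zeros

We now consider real polynomials and zeros to the right of the terminal, the setting in which the conformable derivative is defined in [3]. Here no value of $\alpha$ is exceptional, and the answer depends on the parity and the position of the orders.

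**Theorem 6.** Let $0<\alpha<1$ and $s\ge1$, and let $p_1,\dots,p_s\ge2$ be integers. Among real polynomials having simple zeros $0<\xi_1<\dots<\xi_s$ with $p(\xi_j)=p_j$, where the positions $\xi_j$ are free, the least degree is

$$D=p_s-1+\sum_{j=1}^{s-1}\left(2\left\lfloor\frac{p_j}2\right\rfloor-1\right).$$

*Proof.* Put $m_j=p_j-2$ and $J=\{j<s: p_j\text{ is even}\}$. Then $D-1=\sum_jm_j+|J|$.

Let $f$ be any such polynomial. For $z>0$,

$$\big(z^{1-\alpha}f'(z)\big)'=z^{-\alpha}(Lf)(z). \tag{12}$$

The function $z^{1-\alpha}f'(z)$ vanishes at $c_0=0$ and, by Rolle's theorem, at points $c_j\in(\xi_j,\xi_{j+1})$, $1\le j<s$. By (12), $Lf$ changes sign in each interval $(c_{j-1},c_j)$, so it has a zero of odd multiplicity there. If $j\in J$, this zero is not $\xi_j$, because $m_j$ is even. Hence $\deg Lf\ge\sum_jm_j+|J|$, and $\deg f\ge D$.

For the construction, take a point $y$ of the unit sphere of $\mathbb R^s$ and a number $\varepsilon\in[0,1/2]$. Define

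$$t_0=0,\qquad t_j=y_1^2+\dots+y_j^2,\qquad I_j=[t_{j-1},t_j],\qquad 1\le j\le s.$$

Let $\xi_j=t_j+\varepsilon(t_{j+1}-t_j)$ for $j\in J$, and $\xi_j=t_j$ otherwise. Put

$$P(z)=\prod_{j=1}^s(z-\xi_j)^{m_j}\prod_{j\in J}(z-t_j),\qquad
\varphi(z)=\sum_{j=1}^s\operatorname{sgn}(y_j)\int_{I_j\cap[0,z]}t^{-\alpha}|P(t)|\,dt.$$

Since $t^{-\alpha}$ is integrable on $[0,1]$, the $j$th term of $\varphi$ tends uniformly to zero as $y_j\to0$. So $\varphi$ is jointly continuous in $(y,\varepsilon,z)$, and it is odd in $y$. Its means

$$A_j(y,\varepsilon)=\int_0^1\varphi\Big(\big((1-\tau)\xi_{j-1}^\alpha+\tau\xi_j^\alpha\big)^{1/\alpha}\Big)\,d\tau,\qquad 2\le j\le s,$$

are therefore continuous and odd in $y$. By the Borsuk-Ulam theorem, these $s-1$ functions have a common zero $y(\varepsilon)$ for each $\varepsilon$. Choose positive numbers $\varepsilon_k\to0$ such that $y(\varepsilon_k)$ converges, say to $y^*$. Then $A_j(y^*,0)=0$ for all $j$.

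Let us examine the data belonging to $(y^*,0)$. Here $\xi_j=t_j$, and $\varphi$ is strictly monotone on each $I_j$ of positive length. Using $\varphi(0)=0$ and $A_j=0$, we obtain three facts:

- If $I_j$ is a single point, then $\varphi$ vanishes at that point.
- If $I_1$ has positive length, then $\varphi(t_1)\ne0$.
- If $j\ge2$ and $I_j$ has positive length, then $\varphi(t_{j-1})\varphi(t_j)<0$.

So two consecutive intervals are either both points or both of positive length. As the intervals cover $[0,1]$, all have positive length. It follows that $\varphi(t_1),\dots,\varphi(t_s)$ are nonzero and alternate in sign. Since

$$\operatorname{sgn}y_j^*=\operatorname{sgn}\big(\varphi(t_j)-\varphi(t_{j-1})\big)=\operatorname{sgn}\varphi(t_j),$$

the coordinates of $y^*$ also alternate in sign.

Now use the data belonging to $(y(\varepsilon_k),\varepsilon_k)$ for a large $k$. By continuity, the $y_j$ are nonzero and alternate in sign, and $\varphi(\xi_j)\ne0$ for all $j$. The polynomial $P$ changes sign in $(0,1)$ exactly at $t_1,\dots,t_{s-1}$. Replacing $y$ by $-y$ if necessary, we get

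$$\varphi(z)=\int_0^zt^{-\alpha}P(t)\,dt,\qquad 0\le z\le1.$$

By (3), there is a real polynomial $f$ of degree $D$ with $Lf=P$ and $f(\xi_1)=0$. By (12), $z^{1-\alpha}f'(z)=\varphi(z)$, so

$$f(\xi_j)-f(\xi_{j-1})=\frac{\xi_j^\alpha-\xi_{j-1}^\alpha}{\alpha}\,A_j=0,\qquad 2\le j\le s.$$

Thus $0<\xi_1<\dots<\xi_s$ are zeros of $f$, and they are simple because $\varphi(\xi_j)\ne0$. Since $\varepsilon_k>0$, none of them equals a point $t_i$ with $i\in J$. Hence $\operatorname{ord}_{\xi_j}Lf=m_j$, and (4) gives $p(\xi_j)=p_j$. □

The examples that follow illustrate Theorems 4 and 6.

## 4. Test polynomials

All the calculations in this section are exact. By (5), Newton's method is exactly quadratic at any regular zero where TFN has order at least three.

The first example attains (6) for every $d\ge2$ and every $\alpha\in(0,1)$. Let

$$f(z)={}_2F_1(-d,\,d-\alpha;\,1-\alpha;\,z). \tag{13}$$

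By Euler's transformation, $f$ is a constant multiple of $(1-z)P_{d-1}^{(-\alpha,1)}(1-2z)$, where the second factor is a Jacobi polynomial (see [19]). So $f$ has $d-1$ simple zeros in $(0,1)$ and a simple zero at $1$. The hypergeometric equation reads

$$(z-1)\,Lf=d(d-\alpha)f.$$

By (4), TFN is cubic at each of the $d-1$ zeros in $(0,1)$ and quadratic at $1$. The orders add up to $3d-1$.

Next, let $\alpha=1/2$. The numerators of $3-\alpha$ and $4-\alpha$ are the primes $5$ and $7$, so Theorem 4 applies in degrees three and four. Table 1 shows the two classes of degree three.

| $f(z)$ | $Lf$ | Zeros | Orders of TFN | Orders of Newton |
|---|---|---|---|---|
| $21z^3-35z^2+15z-1$ | $\frac{15}2(21z^2-14z+1)$ | $\frac{7\pm2\sqrt7}{21},\ 1$ | $3,3,2$ | $2,2,2$ |
| $z^3-5z^2+15z-11$ | $\frac{15}2(z-1)^2$ | $1,\ 2\pm i\sqrt7$ | $4,2,2$ | $2,2,2$ |

Table 1: The extremal cubics for $\alpha=1/2$

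In degree four there are five classes. The orders $(3,3,3,2)$ come from (13), and the orders $(5,2,2,2)$ come from $Lf=(z-1)^3$, $f(1)=0$. For the orders $(4,3,2,2)$, take $Lf=(z-1)^2(z-t)$ and $f(1)=0$. The condition $f(t)=0$, with $t\ne1$, becomes

$$13t^3-71t^2+279t-29=0.$$

Its three roots give the three remaining classes. Only one root is real, and it lies in $(0,1)$. This agrees with Theorem 6: read from left to right, the orders $(3,4)$ require degree four, whereas $(4,3)$ require degree five.

## 5. Stability

The convergence planes in [3] measure the proportion of real initial estimates that lead to a zero. For extremal polynomials and unit fractions $\alpha$, the corresponding proportion of complex initial estimates is $100\%$.

**Theorem 7.** Let $\alpha=1/n$ for an integer $n\ge2$, and let $f$ be extremal. Then TFN converges to a zero of $f$ for almost every initial estimate in $\mathbb C$.

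*Proof.* Let $g(u)=f(u^n)$, which has simple zeros. By (10), $N_g(u)=u\,q(u^n)$. So, if $u_k$ is an orbit of $N_g$ that avoids the poles, then $z_k=u_k^n$ is a well-defined orbit of TFN.

By (7) and (10), each critical point of $N_g$ is a zero of $g$ or is sent to the repelling fixed point $\infty$. Thus all critical orbits are finite, and the only superattracting cycles are the zeros of $g$. If a rational map of degree at least two has finite critical orbits and a superattracting cycle, then the basins of its superattracting cycles have full area (see [15] and Theorem 3.9 of [20]). Hence almost every orbit of $N_g$ converges to a zero of $g$. The map $u\mapsto u^n$ is onto and sends null sets to null sets, which proves the theorem. □

## 6. Concluding remarks

On a polynomial of degree $d\ge 2$ with regular zeros, the largest possible sum of the orders of TFN is $3d-1$, for every $\alpha\in(0,1)$. This is one more than for Newton's method. At a zero farthest from the terminal, TFN is exactly quadratic and has a larger error constant than Newton's method.

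Lists of orders with sum at most $3d-2$, and the real problem of Theorem 6, have been settled for every $\alpha\in(0,1)$. For arbitrary lists with sum $3d-1$, the count was proven only outside the finite set $B_d$, and existence only outside $B_d$ or for unit fractions. We do not know whether any $B_d$ meets $(0,1)$. Degenerate solutions do occur elsewhere: for $\alpha=13/5$ and $f(z)=(z-1)^2(3z+2)$, we have $Lf=\frac25(3z+2)^2$. A proof that no $B_d$ meets $(0,1)$ would therefore have to use the restriction on $\alpha$.
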